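# The Average Cost of Actively Ranking with Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden reference point in $\mathbb R^d$ ranks $n$ known objects by distance, and we wish to recover the ranking from pairwise comparisons. Jamieson and Nowak claimed in 2011 that $O(d\log n)$ comparisons suffice on average for a uniformly random ranking, for every configuration in general position. Bodini recently showed that their algorithm does not achieve this, which leaves open whether any algorithm can. We settle the question for each fixed $d\ge2$ as $n\to\infty$. For every generic configuration, all but an $o(1)$ fraction of the rankings can be identified and certified with $(2d+o(1))\log_2 n$ comparisons, and the constant $2d$ is optimal. In expectation, however, the claim fails for every error-free algorithm: on the worst configuration the optimal expected cost is $d^2\log n$, up to absolute constant factors. Analogous bounds hold for point location and for learning a linear classifier from labels on any pool in general position.

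## 1 Introduction

Sorting $n$ objects takes about $n\log n$ comparisons, which is too many when a person has to answer them. Preferences often have structure, though. In a standard model, the objects are known points of $\mathbb R^d$, and a user ranks them by distance from a hidden reference point. Only about $n^{2d}$ rankings arise in this way, so one may hope that $2d\log_2 n$ comparisons are enough.

Some rankings need $\Omega(n)$ comparisons, so the natural question concerns a random ranking. Jamieson and Nowak [14] stated that $O(d\log n)$ comparisons suffice in expectation for every configuration in general position. Kumar, Singla, Yue, and Chen [16] extended the statement to hyperplane arrangements. Bodini [4] recently showed that both proofs rest on a false lemma, and that the Jamieson–Nowak algorithm can take order $d^{3/2}\log n$ comparisons. His lower bound covers procedures that insert the objects in random order, and his upper bounds cover random configurations. The optimal cost, and with it the truth of the $O(d\log n)$ bound, remained open.

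We determine this cost. Our setting is a counterpart to that of the *average inference dimension* of Hopkins, Kane, and Lovett [12], who showed that rare failures of inference are harmless to a learner that never errs. They average over data from a well-behaved distribution. Here the data is arbitrary, and we average over the target.

### 1.1 Background and Related Work

#### 1.1.1 Active Ranking

Fix $x_1,\dots,x_n\in\mathbb R^d$. A comparison of $x_i$ and $x_j$ reveals which side of their bisector contains the reference point. Rankings are therefore the cells of the arrangement of the $\binom n2$ bisectors.

The configuration is *generic* if, for every forest on $[n]$ with $j\le d+1$ edges, the corresponding bisectors meet in a flat of dimension $d-j$ (the empty set if $j=d+1$). This excludes only a proper algebraic subset of configurations.

#### 1.1.2 Reliable Learning and Inference

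An algorithm is *reliable* if it never returns a wrong answer. It may skip a query whose answer is *inferred*, meaning forced by earlier answers.

Kane, Lovett, Moran, and Zhang [15] showed that active learning is efficient if every large sample contains a point that is inferred from the rest. The average inference dimension [12] bounds the probability that a random sample contains no such point. For linear classifiers with comparisons, [12] proves that this probability is superexponentially small under concentration and anti-concentration assumptions.

#### 1.1.3 The Point Location Problem

We are given $N$ hyperplanes in $\mathbb R^d$ and must find the cell containing a hidden point. With arbitrary linear queries, nearly $d\log N$ queries suffice [13]. We allow queries only to the given hyperplanes, so a cell with $N$ facets costs $N$ queries. By duality, this is pool-based active learning of a linear classifier from labels.

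Dasgupta [9] proposed averaging over the target to escape such examples. He proved that a greedy rule approximates the optimal average cost, without determining that cost in general. For degree-$d$ polynomials on the line with uniformly random roots, Ben-Eliezer, Hopkins, Yang, and Yu [3] placed the cost between $\Omega(d\log N)$ and $\tilde O(d^2\log N)$.

### 1.2 Our Results

#### 1.2.1 Notation

The dimension $d\ge2$ is fixed, and $\log$ has base 2. In statements and proofs, $O(\cdot)$ and $o(\cdot)$ may depend on $d$, but never on the configuration. The constants $c_0,c_1$ are absolute. We count queries only, and make no claims about running time.

#### 1.2.2 Ranking

The first lower bound is the usual counting bound.

**Proposition 1.1.** *For every generic configuration and fixed $\varepsilon>0$, an algorithm making at most $(2d-\varepsilon)\log n$ comparisons finds a uniformly random ranking with probability $o(1)$.*

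The second rules out an expected cost of order $d\log n$ for every reliable algorithm.

**Theorem 1.2.** *For all $n\ge n_0(d)$ there is a generic configuration on which every reliable algorithm makes at least $\frac1{500}\binom d2\ln n$ comparisons in expectation to find a uniformly random ranking.*

A single algorithm matches both bounds.

**Theorem 1.3.** *For every generic configuration there is a reliable randomized algorithm whose number $Q$ of comparisons on a uniformly random ranking satisfies*
$$\Pr[\,Q\le(2d+o(1))\log n\,]=1-o(1),\qquad \mathbb E[Q]\le(2c_1d^2+o(1))\log n .$$

#### 1.2.3 Point Location and Linear Classifiers

An arrangement is *simple* if any $d$ of its hyperplanes meet in exactly one point and no $d+1$ meet. Theorem 1.3 follows from our main technical result.

**Theorem 1.4.** *For every simple arrangement $H$ of $N$ hyperplanes in $\mathbb R^d$ there is a reliable randomized algorithm, querying only members of $H$, whose number $Q$ of queries on a uniformly random cell satisfies*
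$$\Pr[\,Q\le(d+o(1))\log N\,]=1-o(1),\qquad \mathbb E[Q]\le(c_1d^2+o(1))\log N .$$

**Corollary 1.5.** *The bounds of Theorem 1.4 hold for learning a uniformly random linearly separable labeling of any $N$ points in general position in $\mathbb R^d$ from label queries. For both problems, there are instances for infinitely many $N$ on which every reliable algorithm has expected cost at least $\frac1{2000}\binom d2\ln N$.*

**Table 1.** Comparisons needed for a uniformly random ranking, as $n\to\infty$. Orders are up to absolute constants.

| Algorithm | Configuration | Guarantee | Cost |
|---|---|---|---|
| Jamieson–Nowak, analyzed in [4] | random on a sphere | expectation | order $d^{3/2}\log n$ |
| Optimal (this work) | every generic one | probability $1-o(1)$ | $(2d+o(1))\log n$ |
| Optimal (this work) | worst generic one | expectation | order $d^2\log n$ |

### 1.3 Our Techniques

#### 1.3.1 Lower Bounds: Short Intervals

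We place the objects at rapidly shrinking scales along a curve. A ranking then behaves like a sign sequence with $d$ random sign changes. Two nearby sign changes cancel, and remain invisible until a query lands between them. Each of the $\binom d2$ pairs of sign changes survives $q$ queries with probability about $1/q$.

#### 1.3.2 Upper Bounds: Average Inference

A random cell is essentially a random vertex $a_1\cap\dots\cap a_d$. Let $f_m$ count the hyperplanes in a random sample of size $m$ whose labels are not inferred from the rest. Average inference dimension concerns the event $f_m=m$. In an arbitrary arrangement this event need not be exponentially unlikely, so we study the whole tail of $f_m$. We show that only two ranges matter: *light* cells, where $f_m$ is bounded, and *heavy* cells, where $f_m$ is nearly $m$.

For light cells, we partition the hyperplanes into classes whose members rarely intersect inside the current cell. If we knew the classes of $a_1,\dots,a_d$, then $d$ binary searches would nearly determine a much smaller cell. We guess the classes from their posterior and verify the result. As in [12], a wrong assumption costs queries but never correctness.

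Heavy cells are rare, but they account for the factor $d^2$. We charge their cost to the $\binom d2$ planes obtained by dropping two of the $a_i$. In each plane, the zone theorem has an absolute constant.

## 2 Background: Hyperplane Arrangements

For a cell $C$, let $f(C)$ be its number of facets and $|C|$ its number of faces of all dimensions. A hyperplane *crosses* a set if it meets the set without containing it.

**Fact 2.1.** *The following hold for a simple arrangement of $n$ hyperplanes in $\mathbb R^d$.*

1. *(Zone theorem [10].) The cells whose closures meet a given hyperplane have $O(n^{d-1})$ faces in total. Hence $\sum_C f(C)|C|=O(n^d)$.*
2. *([1]; [6] for $d=2$.) Any $\mu$ cells have $O(\mu^{2/3}n^{d/3}+n^{d-1})$ facets in total.*
3. *([2].) $\sum_C|C|^2=O(n^d\log^{\lfloor d/2\rfloor-1}n)$.*
4. *(Cuttings [5].) For $1\le s\le n$, space can be divided into $O((n/s)^d)$ possibly unbounded simplices whose interiors each meet at most $s$ of the hyperplanes.*

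**Fact 2.2** (Partition theorem [17]). *For $2\le s<N$, any $N$ points in $\mathbb R^d$ can be partitioned into classes of sizes in $[s,2s)$, each enclosed in a simplex, so that every hyperplane crosses $O((N/s)^{1-1/d})$ of the simplices.*

We also use the standard count of rankings. Put $N=\binom n2$. In a generic configuration, each set of $d$ disjoint pairs defines a vertex lying on exactly $d$ bisectors. In a generic direction, this vertex is the lowest point of exactly one cell. There are at most $\sum_{j\le d}\binom Nj$ cells in all, so
$$\#\{\text{rankings}\}=(1+o(1))\,N^d/d!.\tag{1}$$

## 3 Lower Bounds

Proposition 1.1 follows from (1), since a binary tree of depth $q$ has at most $2^q$ leaves.

**Theorem 3.1** (Restatement of Theorem 1.2). *For all $n\ge n_0(d)$, some generic configuration forces every reliable algorithm to make at least $\frac1{500}\binom d2\ln n$ comparisons in expectation.*

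*Proof.* **The configuration.** Let $t_i=\tau^i$ for a small $\tau>0$, and set
$$x_i=(t_i,t_i^3,\dots,t_i^{d+1}),\qquad y_i=(t_i,\|x_i\|^2,t_i^3,\dots,t_i^{d+1}).$$
Then
$$\|x_i-r\|^2-\|x_j-r\|^2=\langle y_i-y_j,\ (-2r_1,1,-2r_2,\dots,-2r_d)\rangle .$$
Call $i$ the *head* of a pair $i<j$. The $l$-th coordinate of $y_i-y_j$ is $\tau^{il}(1+O(\tau))$.

Consider a square minor whose rows come from such vectors, with strictly increasing heads. By the rearrangement inequality, the antidiagonal is the unique term with the smallest exponent of $\tau$. For small $\tau$, the minor is therefore nonzero, with a sign that depends only on its size. Perturb the points to make them generic while preserving these signs.

Call a tuple $B$ of $d$ pairs $i_k<j_k$ *valid* if its $2d$ indices are less than $n$ and differ pairwise by at least 2. Let $r_B$ be the intersection of its bisectors. By Cramer's rule there is a fixed sign $s$ such that, whenever $i<j$ and $i$ is not a head of $B$,
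$$\operatorname{sign}\big(\|x_i-r_B\|^2-\|x_j-r_B\|^2\big)=s\,(-1)^{\#\{k:\ i_k<i\}}.\tag{2}$$
Let $\sigma_B$ order the objects by increasing distance from $r_B$, with each $i_k$ placed just after $j_k$. By genericity there are no other ties, and $\sigma_B$ is realizable.

**The ranking determines the pairs.** By (2), a non-head is ranked before all larger indices or after all of them. A head $i_k$ has neither property. It comes after $j_k$. Also, (2) assigns the same sign to $i=j_k-1$ and $i=j_k$, so one of $j_k-1$, $j_k+1$ is strictly farther than $j_k$, and thus comes after $i_k$.

Hence $\sigma_B$ determines the heads, and their partners are their immediate predecessors. Let $B$ consist of $d$ independent uniform pairs. By (1), the expected cost on a uniform ranking is at least
$$(1-o(1))\sum_{q\ge1}\Pr[B\text{ is valid and }\sigma_B\text{ costs more than }q].\tag{3}$$
By fixing its random choices, we may assume that the algorithm is deterministic.

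**Hiding two pairs.** Fix $q\le\sqrt n$ and $k<l$. Condition on the other $d-2$ pairs $B_0$, and suppose they satisfy the validity conditions.

Given a query, replace each of its indices that is a head in $B_0$ by its partner. If the two indices now coincide, the answer is known. Otherwise, call the smaller one the *probe*. If $B$ is valid and the probe lies outside the closed interval between $i_k$ and $i_l$, then (2) determines the answer from $B_0$ alone. Running the algorithm for at most $q$ steps with these default answers gives at most $q$ probes, which depend only on $B_0$.

Put $w=\lfloor n/(16q)\rfloor$. For large $n$, at least $n/8$ values $u\le n/4$ have no probe in $[u,u+w]$. A head takes each value up to $n/2$ with probability at least $1/n$. So with probability at least $w/(8n)\ge1/(200q)$, we have $i_k<i_l\le i_k+w$ and $[i_k,i_l]$ contains no probe.

If $B$ is also valid, the true run follows the default run. It then either takes more than $q$ steps or returns a ranking determined by $B_0$. The latter is correct for at most two choices of the remaining pairs. Let $E_{kl}$ be the event that $B$ is valid, $|i_k-i_l|\le w$, and the cost exceeds $q$. Since invalidity has probability $O(1/n)$,
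$$\Pr[E_{kl}]\ge \frac1{200q}-O(1/n).$$

A head takes any given value with probability at most $2/n$, so two distinct events $E_{kl}$ occur together with probability $O(q^{-2})$. By inclusion–exclusion, the $q$-th term of (3) is at least
$$\binom d2\frac1{200q}-O(q^{-2}+n^{-1}).$$
Summing over $q\le\sqrt n$ gives $\frac1{400}\binom d2\ln n-O(1)$. ∎

## 4 Upper Bounds

Fix a simple arrangement $H$ of $N$ hyperplanes. Enclose its vertices in the interior of a large simplex, whose $d+1$ *walls* form a simple arrangement together with $H$. We work inside this simplex, so every cell of every subarrangement is the interior of a simple polytope. Write $p(K)$ for the fraction of $H$ that crosses a set $K$.

### 4.1 Average Inference at a Random Vertex

Fix a generic direction. Each vertex of $H$ is the lowest point of exactly one cell, and this accounts for all but an $O(1/N)$ fraction of the cells. We never repeat a query, so the remaining cells add $O(1)$ to the expected cost. We may thus assume that the target is the cell with lowest point
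$$v=a_1\cap\dots\cap a_d,$$
where $a_1,\dots,a_d$ are uniformly random distinct members of $H$.

Our basic routine is the *scan* of Cohn, Atlas, and Ladner [8]. It takes the hyperplanes in uniformly random order and queries those that meet the current cell.

Let $h_1,\dots,h_{N-d}$ be this order with the $a_i$ deleted. Let $C_m$ be the cell of $h_1,\dots,h_m$ containing $v$, and let $\xi_m$ indicate that $h_m$ meets $C_{m-1}$. The scan queries $h_m$ only if $\xi_m=1$.

Let $f_m$ count the members of $h_1,\dots,h_m$ that support facets of $C_m$. These are the ones whose labels are not inferred from the rest. Since $\xi_m=1$ exactly when $h_m$ is among them, symmetry gives
$$\Pr\big[\xi_m=1\ \big|\ a_1,\dots,a_d,\ \{h_1,\dots,h_m\},\ h_{m+1},h_{m+2},\dots\big]=f_m/m.\tag{4}$$

For an integer constant $L\ge2$ to be chosen later, set
$$m_0=\lceil2^{\sqrt{\log N}}\rceil,\qquad M=m_0L^J,\qquad\lambda=\log^{d+2}N,\qquad\beta=\frac1{16\lambda},$$
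where $J$ is maximal subject to $M\le N/m_0$. Put $e=h_{M+1}$. We repeatedly use the following property, valid for large $N$.

> **Freshness.** Conditioned on any of the others, each of $a_1,\dots,a_d,h_1,\dots,h_M,e$ takes any given value with probability at most $2/N$.

The next lemma converts counts of faces into probabilities, as in Clarkson and Shor [7].

**Lemma 4.1.** *For all $m$, $\mathbb E[f_m]=O(1)$. Consequently $\mathbb E[\xi_m]=O(1/m)$, and $\mathbb E[p(C_m)]=O(1/m)$ for $m\le M$. Moreover, for $m\ge m_0$ and $\theta\ge2^d$,*
$$\mathbb E\big[f_m\mathbf 1\{\theta<f_m\le m/\lambda\}\big]=O(\theta^{-1/3}+1/\log N).$$

*Proof.* Condition on the set $\{a_1,\dots,a_d,h_1,\dots,h_m\}$. Together with the walls, it forms an arrangement of $n=m+2d+1$ hyperplanes, and $v$ is uniform among $\binom{m+d}d$ of its vertices.

The $a_i$ split $C_m$ into $2^d$ cells with vertex $v$. If $f^*$ is their largest number of facets, then $f_m/2^d\le f^*\le f_m+2d+1$. Charging $v$ to that cell gives
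$$\mathbb E[f_m]=O\Big(n^{-d}\sum_Cf(C)|C|\Big)=O(1).$$
The two consequences follow from (4).

For the last claim, fix $K\ge1$. We first show that
$$\sum_{f(C)\le2K}|C|^2=O(n^d\log^d(2K)).\tag{5}$$
Let $s=(2K)^{2d}$. If $s\ge n$, this is Fact 2.1(3). Otherwise take a cutting with parameter $s$. Cells whose closures lie in the interior of a simplex contribute $O((n/s)^d\,s^d\log^ds)$, by Fact 2.1(3) applied to the hyperplanes meeting that simplex. By the zone theorem applied to the facets of each simplex, there are $O((n/s)^ds^{d-1})$ other cells. Each of them with $f(C)\le2K$ has $|C|^2=O(s)$. This proves (5).

By Fact 2.1(2), only $O(n^d/K^3+n^{d-1}/K)$ cells have more than $K$ facets. Cauchy–Schwarz and (5) give
$$n^{-d}\sum_{K<f(C)\le2K}f(C)|C|=O\Big(\big(K^{-1/2}+(K/n)^{1/2}\big)\log^{d/2}(2K)\Big).$$
Sum this over $K=2^j\theta/2^d\le2m/\lambda$, $j\ge0$, and use the same charging. ∎

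Call an index $m\in(m_0,M]$ *light* if $f_m\le\theta$, *heavy* if $f_m>m/\lambda$, and *intermediate* otherwise.

**Lemma 4.2.** *Except with probability $N^{-\omega(1)}$, every heavy $m$ has $p(C_{\lfloor m/2\rfloor})\ge\beta$. In particular, with probability $1-o(1)$ no index is heavy.*

*Proof.* Given $v$ and $\{h_1,\dots,h_m\}$, the facet hyperplanes occupy uniformly random positions. If $m$ is heavy, then except with probability $\exp(-\Omega(m/\lambda))$, at least $m/(4\lambda)$ of them come after position $\lfloor m/2\rfloor$. All of these meet $C_{\lfloor m/2\rfloor}$.

On the other hand, given a cell $C_{\lfloor m/2\rfloor}$ with $p<\beta$, the number of $h_{\lfloor m/2\rfloor+1},\dots,h_m$ meeting it is hypergeometric with mean at most $m/(8\lambda)$. It reaches $m/(4\lambda)$ with probability $\exp(-\Omega(m/\lambda))$. A union bound over $m$ proves the first claim.

The second follows because $p(C_m)$ decreases with $m$, and $\Pr[p(C_{\lfloor m_0/2\rfloor})\ge\beta]=O(1/(\beta m_0))=o(1)$. ∎

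### 4.2 Light Cells: Guessing and Verifying

**Lemma 4.3.** *For each fixed $\Lambda\ge2$ and large $N$, there is a partition of $H$ into at most $\Lambda$ classes of size at most $4N/\Lambda$ with the following property. For any subarrangement of $m\ge\Lambda$ hyperplanes, there are $O(\Lambda^{1-1/d}m^d)$ pairs $(C,P)$ of a cell and a class such that some member of $P$ meets $C$.*

*Proof.* After a rotation, write each hyperplane as $\{x:\phi_x(\alpha)=0\}$, where $\alpha\in\mathbb R^d$ and
$$\phi_x(\alpha)=\langle\alpha,(x_1,\dots,x_{d-1},1)\rangle-x_d .$$
Apply Fact 2.2 to the points $\alpha$ with $s=\lceil N/\Lambda\rceil$. Clipping if necessary, the simplex of a class $P$ is a polytope with $O(1)$ vertices. The hyperplanes corresponding to these vertices meet $O(m^{d-1})$ cells.

On any other cell $C$, the signs of $\phi_x$ at these vertices are nonzero and do not depend on $x\in C$. If a member of $P$ meets $C$, both signs occur. Then, for a fixed point $x_C\in C$, the hyperplane $\{\phi_{x_C}=0\}$ crosses the simplex of $P$. This happens for $O(\Lambda^{1-1/d})$ classes per cell. ∎

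Let $\omega$ be the tuple of classes containing $a_1,\dots,a_d$. The algorithm is given in Figure 1.

> **Locate.** Order $H$ at random and scan the first $m_0$ hyperplanes. For $j=0,\dots,J-1$, run the following *phase* with $m=m_0L^j$.
>
> - Draw $W_j$ from the posterior of $\omega$, given the first $M$ hyperplanes and everything observed so far.
> - Call Guess$(C_m,W_j)$. If it does not return a cell, scan positions $m+1,\dots,Lm$.
>
> Finally, scan all positions after $M$.
>
> **Guess$(C,w)$**, for $w=(P_1,\dots,P_d)$.
>
> 1. Let $X_i$ be the set of members of $P_i$ meeting $C$. Give up if $f(C)>A$ or some $X_i$ is empty.
> 2. Let $S_i$ be a list of $L$ independent uniform members of $X_i$. Give up if two entries of the same list have a common point in $C$.
> 3. Find the labels $Y=(Y_1,\dots,Y_d)$ of all the lists by the search described below.
> 4. Among the cells of $h_1,\dots,h_{Lm}$ inside $C$ with at most $A$ facets, select the $A'$ most likely to be $C_{Lm}$, given $h_1,\dots,h_M$, $C_m=C$, $\omega=w$, the lists, and $Y$.
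> 5. Query the members of $H$ supporting their facets. If one of the cells is confirmed, return it.

**Figure 1.** The algorithm, with constants $A,A',L,\Lambda$. It computes probabilities as if its first $M$ hyperplanes were $h_1,\dots,h_M$. It gives up on a guess if it has to condition on an event of probability zero.

The algorithm is reliable, because a confirmed cell contains the target.

To implement step 3, note that the members of $S_i$ cut $C$ into $L+1$ regions. These form a tree whose edges are the members of $S_i$. Each leaf region cuts off a different vertex of $C$, so there are at most $V=A^d$ leaves. Query the at most $3V$ edges at nodes of degree three or more, and then run binary search on the remaining path. Thus every call to Guess makes at most
$$d\log L+A''\tag{6}$$
queries, where $A''$ depends only on $d,A,A'$.

Say that a *collision* occurs if some $a_i$ is among the first $M$ hyperplanes in the algorithm's order. This has probability at most $dM/N=o(1)$, and is independent of $(a_1,\dots,a_d,h_1,\dots,h_{N-d})$. For the rest of this subsection we condition on no collision.

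**Lemma 4.4.** *For every $\gamma>0$ there are $A,A'$ such that the following holds for every sufficiently large $L$, some $\Lambda$, and all large $N$. In each phase, Guess$(C_m,\omega)$ returns $C_{Lm}$ with probability at least $1-\gamma$.*

It is essential that $A$ and $A'$ do not depend on $L$.

*Proof.* Write $R=(h_1,\dots,h_M)$ and $Z=C_{Lm}$. Let $C,w$ denote the realized values of $C_m,\omega$.

**Step 1: typical cells.** For a suitable $A$, the following hold with probability at least $1-\gamma/5$.

- (i) $C$ and $Z$ have at most $A$ facets.
- (ii) $p(C)\le A/m$, and at most $AL$ of $h_{m+1},\dots,h_{Lm}$ meet $C$.
- (iii) $\Pr[C_m=C,\ \omega=w\mid R]\ge A^{-1}N^{-d}\prod_i|X_i|$.

Lemma 4.1 and Markov's inequality give (i) and (ii) with some constant $A_0$. Given $R$, the pairs $(C,w)$ that have $p(C)\le A_0/m$ and violate (iii) have total probability at most
$$A^{-1}\sum_{p(C)\le A_0/m}p(C)^d=O(A_0^d/A).$$
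Take $A\ge A_0$ large enough.

**Step 2: few intersections within a class.** For large $\Lambda$, the following also holds, except with additional probability $\gamma/5$.

- (iv) For each $i$, two independent uniform members of $X_i$ have a common point in $C$ with probability at most $L^{-4}$.

Let $n_{C,P}$ count the members of $P$ that meet $C$. Let $\kappa_{C,P}$ count the ordered pairs of distinct members of $P$ that intersect in $C$. A flat of codimension two meets $O(m^{d-2})$ cells, so
$$\sum_{C,P}\kappa_{C,P}=O(N^2m^{d-2}/\Lambda).$$
Put $s=N/(m\Lambda^{1-1/(2d)})$, which tends to infinity with $N$. By Lemma 4.3, the pairs with $n_{C,P}<s$ satisfy
$$\sum n_{C,P}=O(Nm^{d-1}\Lambda^{-1/(2d)}).$$
A pair with $n_{C,P}\ge s$ that violates (iv) has $\kappa_{C,P}\ge n_{C,P}^2/(2L^4)$, and hence $n_{C,P}\le2L^4\kappa_{C,P}/s$. Such pairs therefore satisfy
$$\sum n_{C,P}=O(L^4Nm^{d-1}\Lambda^{-1/(2d)}).$$
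Finally, if $p(C)\le A/m$, freshness gives
$$\Pr[C_m=C,\ a_i\in P\mid R]\le2^d\,\frac{n_{C,P}}N\,(A/m)^{d-1}.$$
So the additional failure probability is $O(A^{d-1}L^4\Lambda^{-1/(2d)})$.

**Step 3: the searches are informative.** Fix $R,C,w$ satisfying (ii)–(iv) and $f(C)\le A$. By (iii) and freshness, the conditional law of $(a_1,\dots,a_d)$ is at most $2^dA$ times the uniform law on $\prod_iX_i$.

Choose a point of $g\cap C$ for each $g\in X_i$. The *type* of $g$ is the sign vector of $S_i$ at that point. Let $\rho_i(g)$ be the fraction of $X_i$ having the same type as $g$.

Let $g,g'$ be independent and uniform in $X_i$. By (iv), the $L+2$ hyperplanes $g,g',S_i$ are pairwise disjoint in $C$, except with probability at most $1/L$. In that case they are the edges of a tree of maximum degree at most $V$, and $g,g'$ have the same type only if they are adjacent edges. Exchangeability gives
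$$\mathbb E[\rho_i(g)]\le\frac{2V}{L+1}+\frac1L\le\frac{3V}L.$$

Let $\mathcal E$ be the event that, for every $i$, the hyperplanes $a_i,S_i$ are pairwise disjoint in $C$ and $\rho_i(a_i)\le A_1/L$. Then
$$\Pr[\mathcal E\text{ fails}]\le2^dA\cdot d\,(1/L+3V/A_1)\le2\gamma/5$$
for a suitable $A_1=A_1(d,\gamma,A)$ and all large $L$.

On $\mathcal E$, Guess reaches step 4. Moreover $Y_i$ is the type of $a_i$, because the convex set $a_i\cap C$ contains $v$ and avoids $S_i$. So for any fixed lists $S$ and any $y$,
$$\Pr[\mathcal E,\ Y=y\mid S]\le2^dA\,(A_1/L)^d.\tag{7}$$

**Step 4: few candidates remain.** By (ii), the pair $(Y,Z)$ is determined by a cell in an arrangement of at most $(A+d)L$ hyperplanes. Given $S$, it therefore takes at most $((A+d+1)L)^d$ values.

Put $A_2=5(A+d+1)^d/\gamma$. Call $z$ a *candidate for $y$* if
$$\Pr[\mathcal E,\ Y=y,\ Z=z\mid S]\ge\frac1{A_2L^d}.$$
The probability that $\mathcal E$ holds and $Z$ is not a candidate for $Y$ is at most $\gamma/5$. By (7), each $y$ has at most $A'=\lceil2^dAA_1^dA_2\rceil$ candidates.

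The selection made by Guess is at least as likely to contain $Z$ as the set of candidates with at most $A$ facets. The failure probabilities sum to at most $\gamma$. ∎

The algorithm does not know $\omega$. A posterior sample works almost as well, because there are many phases and only boundedly many values of $\omega$. The argument is in the spirit of Russo and Van Roy's analysis of Thompson sampling [18].

**Lemma 4.5.** *With these constants, the expected fraction of phases in which Guess fails is at most $\gamma+o(1)$.*

*Proof.* Let $\mathcal F_j$ be the information available before phase $j$, and put $\pi_j(w)=\Pr[\omega=w\mid\mathcal F_j]$. Let $G_j(w)$ be the event that Guess, run with input $w$ and fresh lists in phase $j$, would succeed. Define
$$\delta_j(w)=\mathbb E\big[(\mathbf 1\{\omega=w\}-\pi_j(w))\,\mathbf 1_{G_j(w)}\ \big|\ \mathcal F_j\big].$$
Then $\delta_j(w)\le\pi_j(w)$, and
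$$\Pr[G_j(\omega)]-\Pr[G_j(W_j)]=\sum_w\mathbb E[\delta_j(w)].$$

Given $\mathcal F_j$, the draw $W_j$ is independent of the target and the fresh lists. Also, the event $\{W_j=w\}\cap G_j(w)$ belongs to $\mathcal F_{j+1}$. Writing $\Delta_j=\pi_{j+1}(w)-\pi_j(w)$, we obtain
$$\pi_j(w)\,\delta_j(w)=\mathbb E\big[\Delta_j\mathbf 1_{\{W_j=w\}\cap G_j(w)}\mid\mathcal F_j\big]\le\mathbb E\big[|\Delta_j|\mid\mathcal F_j\big].$$
Thus $\delta_j(w)\le\mathbb E[|\Delta_j|\mid\mathcal F_j]^{1/2}$, and so $\mathbb E[\delta_j(w)]\le\mathbb E[\Delta_j^2]^{1/4}$.

Since $\pi_j(w)$ is a martingale in $[0,1]$, we have $\sum_j\mathbb E[\Delta_j^2]\le1$. The average loss in success probability is therefore at most $\Lambda^dJ^{-1/4}=o(1)$. ∎

### 4.3 Heavy Cells: Reduction to the Plane

This subsection is needed only for the bound in expectation.

**Proposition 4.6.** *There is an absolute constant $c_0$ such that*
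$$\mathbb E\sum_{m\text{ heavy}}\xi_m\le\Big(2+2c_0\tbinom d2+o(1)\Big)\ln N.$$

For $S\subseteq[d]$, let $\Phi_S=\bigcap_{i\notin S}a_i$. This is a flat of dimension $|S|$ through $v$. We first show that if $e$ meets the cell, it usually meets a somewhat larger cell inside a flat of one dimension less.

**Lemma 4.7.** *Let $|S|\ge3$, $m\le M$, and $1\le m'\le m/2$. The probability that $e$ meets $C_m\cap\Phi_S$, but misses $C_{m'}\cap\Phi_{S\setminus\{i\}}$ for every $i\in S$, is $O(m'/m^2)$.*

*Proof.* Assume $S=[k]$. Let $\Psi=\Phi_{\{1,2,3\}}$ and $U=\{a_1,a_2,a_3,h_{m'+1},\dots,h_m\}$. Condition on $e$, on $h_1,\dots,h_{m'}$, on $a_4,\dots,a_d$, and on the unordered set $U$.

Call a cell $C$ of $h_1,\dots,h_{m'}$ *relevant* if it meets $\Psi$ and $K_C=e\cap C\cap\Phi_S$ is nonempty. For such $C$, start with $\overline C\cap\Psi$. For every $u\in U$ that misses $K_C$, intersect it with the closed side of $u$ containing $K_C$. Call the resulting polytope $G_C$.

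On the event in the lemma, $v$ is a vertex of $G_C$ for $C=C_{m'}$. Indeed, $a_1,a_2,a_3$ miss $K_C$ and give three tight constraints at $v$. The other constraints hold at $v$ because $K_C$ contains a point of $C_m$.

A polytope in three dimensions has linearly many vertices in its number of constraints. So the number of triples in $U$ that produce the event is at most a constant times
$$\sum_{C\text{ relevant}}\Big(f(C\cap\Psi)+\#\{u\in U:\ u\text{ meets }C\cap\Psi\}\Big).\tag{8}$$

We bound the expectation of (8). Fix one of the positions making up $U$, and let $u$ be its hyperplane. Inside $\Phi_S$, consider the arrangement of the walls and the $m'+k-2$ exchangeable hyperplanes $h_1,\dots,h_{m'},a_4,\dots,a_k,u$. For relevant $C$, each nonempty $C\cap\Psi\cap u$ is a 2-face of a cell meeting $e$. There are $O(m'^{\,k-1})$ such faces, and $\Psi\cap u$ is uniform among $\binom{m'+k-2}{k-2}$ planes. Each position thus contributes $O(m')$ in expectation.

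Similarly, omitting $u$, the facets of the relevant sets $C\cap\Psi$ are 2-faces of cells meeting $e$. Each such face lies in $O(1)$ of the $\binom{m'+k-3}{k-3}$ equally likely flats $\Psi$, so these contribute $O(m'^{\,2})$.

The expectation of (8) is therefore $O(mm')$. Dividing by $\binom{|U|}3=\Omega(m^3)$ finishes the proof. ∎

Apply the lemma with sample sizes $m^{(d)}=m$ and $m^{(k-1)}=\lfloor\delta\,(m^{(k)})^2/m\rfloor$ for $k=d,\dots,3$, taking a union bound over $S$. Each step loses probability $O(\delta/m)$. Choosing $\delta=\delta(d)$ small, we obtain $t=t(d)$ such that for all large $m\le M$,
$$\Pr\big[e\text{ meets }C_m\text{ but misses }C_{\lfloor m/t\rfloor}\cap\Phi_S\text{ for every }|S|=2\big]\le1/m.\tag{9}$$

The factor $t$ is far too large for our purposes, and the next lemma removes it. Set
$$\Pi=\Phi_{\{1,2\}},\qquad F_k=C_k\cap\Pi,\qquad\beta'=\beta/\log N,\qquad k_0=\big\lfloor\lfloor m_0/2\rfloor/t\big\rfloor .$$
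Let $D_k$ be the event that $p(F_k)\ge\beta'$, that $e$ meets both $F_k$ and $C_{k+1}$, and that $e$ misses $F_{k+1}$.

**Lemma 4.8.** $\sum_{k_0\le k<M}k\Pr[D_k]=O(\sqrt{\log N})$.

*Proof.* For $d=2$ the events are empty, so let $d\ge3$. Here $\tilde O$ hides powers of $\log N$. Put $g=h_{k+1}$, $\ell=a_1\cap\Pi$, and $I_k=\ell\cap F_k$.

We use the standard net argument [11]. The hyperplanes crossing an open segment form one of $O(N^{2d})$ subsets of $H$. So, except with probability $O(N^{2d}\exp(-\lambda))=N^{-\omega(1)}$, the sample $h_1,\dots,h_k$ has the following property.

$(*)$ Every open segment crossed by none of $h_1,\dots,h_k$ is crossed by at most $\lambda N/k$ members of $H$.

All counts below are polynomial in $N$, so failures of $(*)$ contribute $o(1)$.

Call a polygon $F=C\cap\Pi$, with $C$ a cell of $h_1,\dots,h_k$, *wide* if $p(F)\ge\beta'$. By $(*)$, a wide polygon has at least $\beta'k/\lambda$ edges. By Fact 2.1(1) in the plane, there are only $\tilde O(1)$ wide polygons. We split $D_k$ into three cases.

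**Case 1: $g$ meets $I_k$.** On $D_k$, the convex set $e\cap C_k$ has a point strictly on $v$'s side of $g$ and a point that is not. Hence $g\cap e$ meets $C_k$.

Fix $h_1,\dots,h_k$ and one of their cells $C$. Subdivide $\overline C$ barycentrically, using a generic point of each face. This gives $O(|C|)$ simplices. By $(*)$, a fresh hyperplane meets any one of them with probability $O(\lambda/k)$.

If $g\cap e$ meets $C$, then it meets a 2-face of $C$, so $g$ and $e$ meet a common triangle of the subdivision. This has probability $\tilde O(|C|k^{-2})$, even conditioned on $a_3,\dots,a_d$.

Each vertex of $C\cap\Pi$ lies in a different $(d-2)$-simplex, which is met by all of $a_3,\dots,a_d$. The expected number of vertices is thus $\tilde O(|C|k^{-(d-2)})$. By Markov's inequality, $C\cap\Pi$ is wide with probability $\tilde O(|C|k^{-(d-1)})$.

By Fact 2.1(3), the expected number of cells $C$ with both properties is
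$$\tilde O\Big(k^{-d-1}\sum_C|C|^2\Big)=\tilde O(1/k).$$
For such a cell to be $C_k$ in Case 1, $a_1$ must cross the segment $g\cap C\cap\Pi$, and then $a_2$ must cross $\ell\cap C$. Each has conditional probability at most $2\lambda/k$. So Case 1 has probability $\tilde O(k^{-3})$, and contributes $\tilde O(1/k_0)=o(1)$ to the sum.

**Case 2: $p(I_k)>\sqrt{\log N}/k$.** Group the indices into blocks $[K,2K)$, with $K$ a power of two. The events $D_k$ are disjoint. Within a block, each implies in this case that
$$p(C_{K/2})\ge\beta'\qquad\text{and}\qquad p(I_K)>x:=\frac{\sqrt{\log N}}{2K}.$$
The first event has probability $\tilde O(1/K)$ by Lemma 4.1.

The second requires $h_1,\dots,h_K$ to avoid the $\lceil xN/3\rceil$ hyperplanes that cross $\ell$ nearest to $v$ on one of its two sides. Given the $a_i$ and $h_1,\dots,h_{K/2}$, this has probability at most
$$2(1-x/3)^{K/2}\le2\exp(-\sqrt{\log N}/12).$$
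Summing over the blocks, Case 2 contributes $\tilde O(1)\exp(-\sqrt{\log N}/12)=o(1)$.

**Case 3: $g$ misses $I_k$, and $p(I_k)\le\sqrt{\log N}/k$.** Call a polygon at time $k$ *live* if it is wide and meets both $e$ and $\ell$. Its *children* are the one or two polygons it contains at time $k+1$. It *dies* if it is live and has no live child. None of these notions depends on $a_2$.

In Case 3, $F_k$ dies: the child containing $I_k$ misses $e$, and the other child misses $\ell$. Also, $a_2$ must cross $\ell\cap F_k$. Exposing $a_2$ last, Case 3 contributes at most $2\sqrt{\log N}$ times the expected number of deaths.

The parent of a live polygon is live. So the number of deaths is at most the number of live polygons at time $k_0$, plus the number of times a polygon has two live children.

Each live polygon at time $k_0$ gives an edge on $\ell$ in the zone of $e$, in the planar arrangement of $a_1,h_1,\dots,h_{k_0}$ and the walls. By the zone theorem and symmetry, there are $O(1)$ of these in expectation.

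A polygon $F$ has two live children only if it is wide and both $e$ and $a_1$ cross $g\cap F$. By $(*)$, the expected number of such polygons at time $k$ is $\tilde O(k^{-2})$, which sums to $o(1)$. Case 3 therefore contributes $O(\sqrt{\log N})$. ∎

*Proof of Proposition 4.6.* If $\xi_m=1$, then $h_m$ meets $C_{\lfloor m/2\rfloor}$. By Lemma 4.2 and exchangeability, the expectation in question is at most
$$2\sum_{m=\lfloor m_0/2\rfloor}^{M}\Pr[e\text{ meets }C_m,\ p(C_m)\ge\beta]+o(1).$$
By (9) and symmetry, each term is at most $1/m+\binom d2\Pr[B_m]$. Here $B_m$ is the event that $e$ meets both $C_m$ and $F_{\lfloor m/t\rfloor}$, and $p(C_m)\ge\beta$.

On $B_m$, let $k\le m$ be the last time at which $e$ meets $F_k$. There are three possibilities.

- **$k=m$.** Then $v$ is a vertex in the zone of $e$ in the planar arrangement of $a_1,a_2,h_1,\dots,h_m$ and the walls. By the planar zone theorem and symmetry, this has probability at most $c_0/m$ for $m\ge d$, with $c_0$ absolute.
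- **$k<m$ and $p(F_k)<\beta'$.** Then $e$ meets the first polygon $F_j$ with $p(F_j)<\beta'$. Exposing $e$ last, this has probability at most $2\beta'\Pr[p(C_m)\ge\beta]=O(1/(m\log N))$.
- **$k<m$ and $D_k$ holds.** Each $k$ arises from at most $2tk$ values of $m$. By Lemma 4.8, these probabilities sum to $O(\sqrt{\log N})$.

Summing over $m$ proves the proposition. ∎

### 4.4 Proofs of the Main Results

*Proof of Theorem 1.4.* Fix $\varepsilon\in(0,1)$, and choose the constants in the following order.

1. By (4) and Lemma 4.1, choose $\theta$ so that intermediate indices contribute at most $\varepsilon^2\log N$ to $\mathbb E\sum\xi_m$ for large $N$.
2. Choose $\gamma$ with $2\theta\sqrt\gamma\le\varepsilon^2$, and take $A,A'$ from Lemma 4.4.
3. Choose $L$ large enough for that lemma and for $A''\le\varepsilon\log L$. Then choose $\Lambda$.

By (6), all calls to Guess together make at most $(d+\varepsilon)\log N$ queries. The scans make at most $d+\sum_m\xi_m$ queries, which has expectation $O(\log N)$ even conditioned on a collision. Collisions thus contribute $o(1)$ in probability and $o(\log N)$ in expectation, and we may assume there is none. The first and last scans cost $O(\sqrt{\log N})$ in expectation.

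Let $U_j$ be the sum of $\xi_m$ over the light indices of phase $j$, and put $\mu=\theta\ln L\ge1$. For $m<m'$, the summand at $m'$ is determined by the conditioning in (4) at $m$. So both summands equal 1 with probability at most $\theta^2/(mm')$, and
$$\mathbb E[U_j^2]\le\mu+\mu^2\le2\mu^2 .$$
These queries are made only if the guess in phase $j$ fails. By Cauchy–Schwarz and Lemma 4.5, their expected number is at most
$$\sqrt2\,\mu\sum_j\Pr[\text{guess }j\text{ fails}]^{1/2}\le\sqrt2\,\mu J\sqrt{\gamma+o(1)}\le\varepsilon^2\log N.$$

Altogether,
$$Q\le(d+\varepsilon)\log N+U+\sum_{m\text{ heavy}}\xi_m,$$
where $U\ge0$ and $\mathbb E[U]\le3\varepsilon^2\log N$. By Markov's inequality and Lemma 4.2, $Q\le(d+2\varepsilon)\log N$ with probability at least $1-3\varepsilon-o(1)$. By Proposition 4.6, $\mathbb E[Q]\le(c_1d^2+o(1))\log N$ for an absolute constant $c_1$.

All thresholds on $N$ depend only on $d$ and $\varepsilon$. Letting $\varepsilon$ tend to zero slowly with $N$ completes the proof. ∎

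*Proof of Theorem 1.3.* Choose a point in the cell of each ranking. Perturb the $N=\binom n2$ bisectors into a simple arrangement without changing their signs at these points. Each ranking is now a distinct cell, and comparisons answer the queries for that cell.

By (1), the rankings make up a $1-o(1)$ fraction of all cells. Apply Theorem 1.4, and use $\log N\le2\log n$. ∎

*Proof of Corollary 1.5.* Query one point $x_0$, and scale the affine classifier to take the observed value $\pm1$ there. The remaining classifiers form a $d$-dimensional affine space. In it, the other points define a simple arrangement whose cells are the remaining labelings, so Theorem 1.4 applies.

For the lower bound, apply the perturbation above to the configuration of Theorem 1.2. A reliable algorithm for the resulting arrangement finds a random ranking at no more than $1+o(1)$ times its own expected cost. This proves the bound for arrangements.

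To obtain a pool, take the coefficient vectors in $\mathbb R^{d+1}$ of these hyperplanes and of the hyperplane at infinity. Any $d+1$ of them are linearly independent. Rescaling them onto a generic affine hyperplane gives points in general position in $\mathbb R^d$. Up to known sign changes, their labelings are two copies of the cells of the arrangement. ∎

## 5 Further Directions

### 5.1 Growing Dimension

Our results fix $d$ and let $n$ grow, and the threshold on $n$ in the upper bounds is very large. We do not know whether $\mathrm{poly}(d)\log n$ comparisons suffice on average uniformly in $n$ and $d$. A bound on $\mathbb E[f_m]$ that is polynomial in $d$ would be a natural first step.

### 5.2 The Greedy Rule

Dasgupta's rule [9] asks the query that splits the remaining cells most evenly, and is much simpler than our algorithm. It would be interesting to know whether it also uses $(2d+o(1))\log n$ comparisons for almost all rankings of every generic configuration.

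## References

[1] P. K. Agarwal and B. Aronov. Counting facets and incidences. *Discrete Comput. Geom.* 7, 1992.

[2] B. Aronov, J. Matoušek, and M. Sharir. On the sum of squares of cell complexities in hyperplane arrangements. *J. Combin. Theory Ser. A* 65, 1994.

[3] O. Ben-Eliezer, M. Hopkins, C. Yang, and H. Yu. Active learning polynomial threshold functions. arXiv:2201.09433, 2022.

[4] O. Bodini. The active ranking algorithm of Jamieson and Nowak: exact constant, Poisson zero cells, and the refutation of the $O(d\log n)$ bound. arXiv:2612.05600, 2026.

[5] B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica* 10, 1990.

[6] K. Clarkson, H. Edelsbrunner, L. Guibas, M. Sharir, and E. Welzl. Combinatorial complexity bounds for arrangements of curves and spheres. *Discrete Comput. Geom.* 5, 1990.

[7] K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

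[8] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning* 15, 1994.

[9] S. Dasgupta. Analysis of a greedy active learning strategy. *NIPS*, 2004.

[10] H. Edelsbrunner, R. Seidel, and M. Sharir. On the zone theorem for hyperplane arrangements. *SIAM J. Comput.* 22, 1993.

[11] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[12] M. Hopkins, D. Kane, and S. Lovett. The power of comparisons for actively learning linear classifiers. arXiv:1907.03816, 2019.

[13] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. *FOCS*, 2020.

[14] K. Jamieson and R. Nowak. Active ranking using pairwise comparisons. *NIPS*, 2011.

[15] D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

[16] A. Kumar, A. Singla, Y. Yue, and Y. Chen. Average-case complexity of teaching convex polytopes via halfspace queries. arXiv:2006.14677, 2020.

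[17] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.* 8, 1992.

[18] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.* 17, 2016.
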